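\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\newcommand{\FSe}{\text{FS}_\varepsilon}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Complexity Bounds for AdaBoost and Forward Stagewise Regression Follow by Summing a Quadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Freund, Grigas and Mazumder bounded the duality gap of AdaBoost, for every step-size sequence, by identifying the algorithm with Mirror Descent. We prove their theorem, with the same constants, by summing one scalar inequality over the training examples. The inequality is due to Delyon and is verified by computing a single first derivative. It takes the place of the Mirror Descent theory in the original proof, and of Hoeffding's lemma or the smoothness of the log-exponential loss in the shorter potential-function proof. We also give direct proofs of the companion theorem for Incremental Forward Stagewise Regression ($\FSe$) and of the interpretation of both algorithms as first-order methods.
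\end{abstract}

\section{Introduction}
AdaBoost \cite{FS97} builds a classifier by repeatedly re-weighting $m$ training examples and adding the base classifier that performs best under the current weights. Freund, Grigas and Mazumder \cite{FGM13} proved that after $k$ iterations with arbitrary step-sizes $\alpha_0,\ldots,\alpha_{k-1}$, the smallest edge encountered exceeds the margin of the combined classifier by at most
\[
\frac{\ln(m)+\frac12\sum_{t<k}\alpha_t^2}{\sum_{t<k}\alpha_t}\ .
\]
This is their central computational guarantee \cite[Theorem 3.2]{FGM13}. It controls the margin on separable data and the gradient of the log-exponential loss on non-separable data. The purpose of this paper is to give it a more elementary proof. The complete argument consists of Lemma \ref{lem:delyon}, Lemma \ref{lem:weights} and the proof of Theorem \ref{thm:ada}, and it relies on no outside result. The other three boosting theorems of \cite{FGM13} are proved as well.

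\subsection*{Related Work, and Contributions}

\noindent\textbf{Proofs for AdaBoost:} The proof in \cite{FGM13} invokes the convergence theorem for Mirror Descent \cite{BT03} and the strong convexity of the entropy in the $\ell_1$ norm (Pinsker's inequality), and then computes a Lipschitz constant and a Bregman radius.\medskip

The simplest earlier proof that we know is the potential-function argument, which has two parts. The first is bookkeeping: the weights are written in terms of the product of the normalizing factors $Z_t$, as in \cite{FS97,SFBL98,SS99}. The second contains all of the difficulty. It is the estimate
\begin{equation}\label{eq:goal}
\ln Z_t\ \le\ -\alpha_t\gamma_t+\tfrac12\alpha_t^2\ ,
\end{equation}
where $\gamma_t$ is the edge at iteration $t$. In online learning this estimate is quoted as Hoeffding's lemma \cite{H63}; see \cite[Theorem 2.2]{CBL06}. In work on margin maximization, estimates of this kind come from the smoothness of the loss \cite{T13,N19,JT21}. The standard proofs of \eqref{eq:goal} regard $\ln Z_t$ as a function of the step-size and differentiate it twice. They bound the second derivative at every intermediate step-size, either after reducing to a two-point distribution \cite{H63} or by recognizing a variance under re-weighted examples \cite[Lemma 2.2]{BLM13}, and they finish with Taylor's theorem. There is also a well-known easier route, which applies $\exp(u)\le1+u+u^2$ to each example separately \cite{AHK12}. That route does not prove the theorem, because it restricts the step-sizes and loses the factor $\frac12$.\medskip

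Our observation is that the easier route gives the full theorem once it is run with the inequality
\[
\exp(u)\ \le\ \exp(u^2/6)\,\bigl(1+u+u^2/3\bigr)\ .
\]
This holds for all real $u$, so the step-sizes are unrestricted, and the required constant appears as $\frac16+\frac13=\frac12$. We keep the classical bookkeeping, and \eqref{eq:goal} becomes a term-by-term estimate of a finite sum. No second derivative, intermediate distribution, variance bound, convexity reduction or Taylor remainder is needed. The potential-function proof is already short, so the saving over it lies more in ingredients than in lines. The term-by-term estimate also sharpens the bound for confidence-rated classifiers at no extra cost.\medskip

The scalar inequality is not ours. It is due to Delyon \cite[Proposition 12]{D09} and was generalized by Bercu and Touati \cite[Appendix A]{BT19}. In that literature it is averaged over a centered martingale increment and followed by $1+u\le\exp(u)$, in order to obtain self-normalized tail bounds. We use the same two moves without centering. Our contribution is the application to AdaBoost, which we have not seen elsewhere.\medskip

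\noindent\textbf{Proofs for Forward Stagewise Regression:} The guarantees for $\FSe$ in \cite{FGM13}, developed further in \cite{FGM17}, are deduced from convergence theorems for subgradient descent \cite{P87}. Here the loss is itself a sum of quadratics, so it suffices to expand a square. This is the classical computation behind those convergence theorems, specialized to least squares. We include it, along with the two equivalence theorems, so that the account is complete, and we claim no new idea in these parts.

\subsection{Notation}
Superscripts on vectors count iterations and subscripts select coordinates. We write $e_j$ for the $j^{\text{th}}$ standard basis vector, $\Delta_n$ for the set of probability vectors in $\mathbb{R}^n$, and $A_j$ for column $j$ of a matrix $A$. We put $\|A\|_{1,2}:=\max_j\|A_j\|_2$ and $0\ln 0:=0$. Sums and minima over $t<k$ run over $t=0,\ldots,k-1$.

\section{Delyon's Inequality and Mirror Descent: A Brief Review}
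The analysis of AdaBoost rests on the following fact.

\begin{lemma}\label{lem:delyon}{\bf (Delyon \cite{D09})}
Every real number $u$ satisfies $\exp(u)\le\exp(u^2/6)\,(1+u+u^2/3)$.
\end{lemma}
\begin{proof}
Let $\psi(u):=(1+u+u^2/3)\exp(u^2/6-u)$. Then
\[
\psi'(u)=\Bigl[1+\tfrac{2u}{3}+\bigl(\tfrac u3-1\bigr)\bigl(1+u+\tfrac{u^2}{3}\bigr)\Bigr]\exp(u^2/6-u)=\tfrac{u^3}{9}\exp(u^2/6-u)
\]
has the sign of $u$, so $\psi(u)\ge\psi(0)=1$.
\end{proof}

The coefficients are easy to rediscover. In the expansion $\ln(1+u+bu^2)=u-(\frac12-b)u^2+(\frac13-b)u^3+\cdots$, the choice $b=\frac13$ is the one that removes the cubic term.\medskip

Of Mirror Descent we need only the definition, and only in order to state the equivalence theorems. The method addresses $\min_{x\in P}\max_{\lambda\in Q}\phi(x,\lambda)$ using a prox function $d(\cdot)$ and its Bregman distance $D(x,z):=d(x)-d(z)-\nabla d(z)^T(x-z)$. At iteration $k$ it selects $\tilde\lambda^k\in\argmax_{\lambda\in Q}\phi(x^k,\lambda)$, forms the subgradient $g^k:=\nabla_x\phi(x^k,\tilde\lambda^k)$, and updates the primal and dual variables by
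\begin{equation}\label{eq:md}
x^{k+1}:=\argmin_{x\in P}\bigl\{\alpha_k(g^k)^Tx+D(x,x^k)\bigr\}\ ,\qquad
\lambda^{k+1}:=\frac{\sum_{t=0}^k\alpha_t\tilde\lambda^t}{\sum_{t=0}^k\alpha_t}\ .
\end{equation}
When $d(x)=\frac12\|x\|_2^2$, the point $x^{k+1}$ is the Euclidean projection of $x^k-\alpha_kg^k$ onto $P$, and the method is called subgradient descent.

\section{AdaBoost by Summing a Quadratic}
Fix examples $(x_1,y_1),\ldots,(x_m,y_m)$ and base classifiers $h_1,\ldots,h_n$. Labels and predictions lie in $[-1,1]$, which covers both the binary and the confidence-rated settings. The matrix with entries $A_{ij}:=y_ih_j(x_i)$ then satisfies $|A_{ij}|\le1$. As in \cite{FGM13}, the family of base classifiers is closed under negation. The \emph{edge} of $w\in\Delta_m$, and the \emph{margin} and \emph{log-exponential loss} of $\lambda\in\mathbb{R}^n$, are
\[
f(w):=\max_j\,w^TA_j\ ,\qquad p(\lambda):=\min_i\,(A\lambda)_i\ ,\qquad
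L(\lambda):=\ln\Bigl(\frac1m\sum_{i=1}^m\exp(-(A\lambda)_i)\Bigr)\ .
\]
Algorithm \ref{alg:ada} states AdaBoost in terms of the coefficients $\hat\lambda^k$ of the classifier $H_k=\sum_j\hat\lambda^k_jh_j$. Put $s_k:=\sum_{t<k}\alpha_t$. When $s_k>0$, the normalized classifier $H_k/s_k$ has coefficients $\lambda^k:=\hat\lambda^k/s_k\in\Delta_n$.

\begin{algorithm}
\caption{AdaBoost}\label{alg:ada}
\begin{algorithmic}
\STATE Start from $w^0=(1/m,\ldots,1/m)$ and $\hat\lambda^0=0$. For $t=0,1,2,\ldots$:
\STATE 1. Pick $j_t\in\argmax_j\,(w^t)^TA_j$, and let $\gamma_t:=(w^t)^TA_{j_t}=f(w^t)$.
\STATE 2. Pick $\alpha_t\ge0$, let $Z_t:=\sum_{i=1}^mw^t_i\exp(-\alpha_tA_{ij_t})$, and update
\[
\hat\lambda^{t+1}:=\hat\lambda^t+\alpha_te_{j_t}\ ,\qquad w^{t+1}_i:=w^t_i\exp(-\alpha_tA_{ij_t})/Z_t\quad(i=1,\ldots,m)\ .
\]
\end{algorithmic}
\end{algorithm}

\subsection{The Guarantee for AdaBoost is a Term-by-Term Estimate}
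We begin with the equivalence theorem. Nothing later depends on it.

\begin{theorem}\label{thm:ada-equiv}{\bf (\cite[Theorem 3.1]{FGM13})}
The vectors $w^k$ and $\lambda^k$ are the primal and dual iterates of Mirror Descent for $\min_{w\in\Delta_m}f(w)$, run from $w^0$ with $\phi(w,\lambda)=w^TA\lambda$, $Q=\Delta_n$, step-sizes $\{\alpha_k\}$ and prox function $d(w)=\sum_iw_i\ln(w_i)+\ln(m)$. The margin of $H_k/s_k$ is $p(\lambda^k)$.
\end{theorem}
\begin{proof}
By Step 1 we may take $\tilde\lambda^k=e_{j_k}$ and $g^k=A_{j_k}$. The dual iterate in \eqref{eq:md} is then $\hat\lambda^{k+1}/s_{k+1}$, and the claim about the margin follows from $y_iH_k(x_i)/s_k=(A\lambda^k)_i$. For $w,v\in\Delta_m$ with $v>0$ we have $D(w,v)=\sum_iw_i\ln(w_i/v_i)\ge\sum_i(w_i-v_i)=0$, with equality only at $w=v$. Taking logarithms in Step 2 gives
\[
\alpha_k(g^k)^Tw+D(w,w^k)=D(w,w^{k+1})-\ln Z_k\ ,
\]
so $w^{k+1}$ is the unique minimizer of the left side over $\Delta_m$.
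\end{proof}

The next lemma is the usual bookkeeping for the weights \cite{SS99}, together with the gradient identity of \cite[Lemma 3.1]{FGM13}.

\begin{lemma}\label{lem:weights}
For all $k\ge0$ and all $i$,
\begin{equation}\label{eq:weights}
w^k_i=\frac{\exp(-(A\hat\lambda^k)_i)}{m\,Z_0\cdots Z_{k-1}}\qquad\text{and}\qquad\|\nabla L(\hat\lambda^k)\|_\infty=\gamma_k\ .
\end{equation}
\end{lemma}
\begin{proof}
The first formula is Step 2 applied $k$ times. The weights sum to one, so its denominator equals $\sum_i\exp(-(A\hat\lambda^k)_i)$, and therefore $\nabla L(\hat\lambda^k)=-A^Tw^k$. By closure under negation, $\|A^Tw^k\|_\infty=f(w^k)=\gamma_k$.
\end{proof}

We now come to the main theorem.

\begin{theorem}\label{thm:ada}{\bf (Complexity of AdaBoost \cite[Theorem 3.2]{FGM13})}
Let $k\ge1$, and let $\alpha_0,\ldots,\alpha_{k-1}\ge0$ be any step-sizes with $s_k>0$. Then
\begin{equation}\label{eq:main}
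G_k\ :=\ \min_{t<k}\|\nabla L(\hat\lambda^t)\|_\infty-p(\lambda^k)\ \le\ \frac{\ln(m)+\frac12\sum_{t<k}\alpha_t^2}{\sum_{t<k}\alpha_t}\ .
\end{equation}
In particular, for $m\ge2$:
\begin{align}
\text{if }\ \alpha_t=\sqrt{\tfrac{2\ln(m)}{k}}\ \text{ for }t<k,\quad&\text{then}\quad G_k\le\sqrt{\frac{2\ln(m)}{k}}\ ;\label{eq:const}\\
\text{if }\ \alpha_t=\sqrt{\tfrac{2\ln(m)}{t+1}}\ \text{ for }t<k,\quad&\text{then}\quad G_k\le\frac{\sqrt{\ln(m)/2}\;[2+\ln(k)]}{2(\sqrt{k+1}-1)}\ .\label{eq:dyn}
\end{align}
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:delyon} to each term of $Z_t$, with $u=-\alpha_tA_{ij_t}$. Since $u^2\le\alpha_t^2$ and $1+u+u^2/3>0$,
\begin{equation}\label{eq:step}
Z_t\ \le\ \exp\bigl(\tfrac16\alpha_t^2\bigr)\bigl(1-\alpha_t\gamma_t+\tfrac13\alpha_t^2\bigr)\ \le\ \exp\bigl(-\alpha_t\gamma_t+\tfrac12\alpha_t^2\bigr)\ ,
\end{equation}
where the second inequality is $1+z\le\exp(z)$. Now let $i$ be an example of least margin, so that $(A\hat\lambda^k)_i=s_k\,p(\lambda^k)$. Its weight is at most one, so \eqref{eq:weights} and \eqref{eq:step} give
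\begin{equation}\label{eq:sum}
\ln(m)\ \ge\ \ln(mw^k_i)\ =\ -s_k\,p(\lambda^k)-\sum_{t<k}\ln Z_t\ \ge\ \sum_{t<k}\alpha_t\bigl(\gamma_t-p(\lambda^k)\bigr)-\frac12\sum_{t<k}\alpha_t^2\ .
\end{equation}
Each difference $\gamma_t-p(\lambda^k)$ is at least $G_k$, which proves \eqref{eq:main}.

The two special cases are substitutions into \eqref{eq:main}. For \eqref{eq:const}, the numerator is $2\ln(m)$ and the denominator is $\sqrt{2k\ln(m)}$. For \eqref{eq:dyn}, comparison with integrals shows that the numerator is $\ln(m)(1+\sum_{t=1}^k1/t)\le\ln(m)(2+\ln(k))$ and the denominator is $\sqrt{2\ln(m)}\sum_{t=1}^kt^{-1/2}\ge2\sqrt{2\ln(m)}\,(\sqrt{k+1}-1)$.
\end{proof}

The consequences drawn in \cite{FGM13} follow at once. Let $\rho^*:=\max_{\lambda\in\Delta_n}p(\lambda)$. Since $p(\lambda)\le w^TA\lambda\le f(w)$ for all $w\in\Delta_m$ and $\lambda\in\Delta_n$, we have $p(\lambda^k)\le\rho^*\le\gamma_t$ for every $t$. On separable data ($\rho^*>0$) the theorem therefore bounds the margin deficit $\rho^*-p(\lambda^k)$. On non-separable data ($\rho^*=0$) it bounds $\min_{t<k}\|\nabla L(\hat\lambda^t)\|_\infty$.\medskip

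The proof yields slightly more than was stated. Let $v_t:=\sum_iw^t_iA_{ij_t}^2\le1$. If the term $u^2/3$ in Lemma \ref{lem:delyon} is summed exactly, then $\frac13\alpha_t^2$ in \eqref{eq:step} becomes $\frac13\alpha_t^2v_t$, and \eqref{eq:sum} becomes
\[
\sum_{t<k}\alpha_t\bigl(\gamma_t-p(\lambda^k)\bigr)\ \le\ \ln(m)+\sum_{t<k}\frac{1+2v_t}{6}\,\alpha_t^2\ .
\]
When the base classifiers abstain on most of the weight, the coefficient of $\alpha_t^2$ is thus close to $\frac16$. For binary classifiers the coefficient $\frac12$ cannot be lowered, as Example \ref{ex:sharp} shows.

\section{$\FSe$ by Summing a Quadratic}
Let $\by\in\mathbb{R}^n$ be a response vector and $\bX\in\mathbb{R}^{n\times q}$ a nonzero model matrix. Let $\beta_{LS}$ be any minimizer of $\|\by-\bX\beta\|_2$. Algorithm \ref{alg:fs} allows the shrinkage factor to vary between iterations, and $\FSe$ is the case $\varepsilon_t\equiv\varepsilon$. The updates preserve the relation $r^t=\by-\bX\beta^t$.

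\begin{algorithm}
\caption{Incremental Forward Stagewise Regression}\label{alg:fs}
\begin{algorithmic}
\STATE Start from $r^0=\by$ and $\beta^0=0$. For $t=0,1,2,\ldots$:
\STATE 1. Pick $j_t\in\argmax_j|(r^t)^T\bX_j|$, and let $\sigma_t:=\sgn((r^t)^T\bX_{j_t})$ and $c_t:=\|\bX^Tr^t\|_\infty$.
\STATE 2. Update $\beta^{t+1}:=\beta^t+\varepsilon_t\sigma_te_{j_t}$ and $r^{t+1}:=r^t-\varepsilon_t\sigma_t\bX_{j_t}$.
\end{algorithmic}
\end{algorithm}

\subsection{The Guarantee for $\FSe$ is the Expansion of a Square}
Here too the equivalence theorem comes first and is not used afterwards.

\begin{theorem}{\bf (\cite[Theorem 4.1]{FGM13})}
The residuals of $\FSe$ are the iterates of subgradient descent, run from $\by$ with step-size $\varepsilon$, for minimizing $\|\bX^Tr\|_\infty$ over $P_{\mathrm{res}}:=\{\by-\bX\beta:\beta\in\mathbb{R}^q\}$.
\end{theorem}
\begin{proof}
We have $\|\bX^Tr\|_\infty=\max_{\|\beta\|_1\le1}r^T\bX\beta$. At $r=r^t$ the maximum is attained by $\sigma_te_{j_t}$, which gives the subgradient $g^t=\sigma_t\bX_{j_t}$. The point $r^t-\varepsilon g^t=r^{t+1}$ lies in $P_{\mathrm{res}}$, so the projection does not move it.
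\end{proof}

\begin{theorem}{\bf (Complexity of $\FSe$ \cite[Theorem 4.2]{FGM13})}
For every constant shrinkage factor $\varepsilon>0$ and every $k\ge0$,
\begin{equation}\label{eq:fs1}
\min_{0\le t\le k}\|\bX^Tr^t\|_\infty\ \le\ \frac{\|\bX\beta_{LS}\|_2^2}{2\varepsilon(k+1)}+\frac{\varepsilon\|\bX\|_{1,2}^2}{2}\ .
\end{equation}
For a given $k$, the choice $\varepsilon=\|\bX\beta_{LS}\|_2/(\|\bX\|_{1,2}\sqrt{k+1})$ yields
\begin{equation}\label{eq:fs2}
\min_{0\le t\le k}\|\bX^Tr^t\|_\infty\ \le\ \frac{\|\bX\|_{1,2}\|\bX\beta_{LS}\|_2}{\sqrt{k+1}}\ .
\end{equation}
The rule $\varepsilon_t=c_t/\|\bX_{j_t}\|_2^2$, read as $0$ when $c_t=0$, yields \eqref{eq:fs2} for all $k$ simultaneously.
\end{theorem}
\begin{proof}
We may assume $c_0,\ldots,c_k>0$, since otherwise the left sides vanish. Then each $\bX_{j_t}$ is nonzero, and so is $\bX\beta_{LS}$, because $\bX^T\bX\beta_{LS}=\bX^T\by\neq0$. Expanding the square gives $\|r^t\|_2^2-\|r^{t+1}\|_2^2=2\varepsilon_tc_t-\varepsilon_t^2\|\bX_{j_t}\|_2^2$. The least-squares residual is the shortest residual and is orthogonal to $\bX\beta_{LS}$, so
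\[
\sum_{t=0}^k\bigl(2\varepsilon_tc_t-\varepsilon_t^2\|\bX_{j_t}\|_2^2\bigr)=\|\by\|_2^2-\|r^{k+1}\|_2^2\le\|\by\|_2^2-\|\by-\bX\beta_{LS}\|_2^2=\|\bX\beta_{LS}\|_2^2\ .
\]
Let $c:=\min_{0\le t\le k}c_t$. With a constant factor, each summand is at least $2\varepsilon c-\varepsilon^2\|\bX\|_{1,2}^2$. This proves \eqref{eq:fs1}, and substituting the stated $\varepsilon$ gives \eqref{eq:fs2}. With the last rule, each summand equals $c_t^2/\|\bX_{j_t}\|_2^2\ge c^2/\|\bX\|_{1,2}^2$, which again gives \eqref{eq:fs2}.
\end{proof}

\appendix
\section{Appendix}
The following example shows that estimating each term separately costs nothing in the coefficient $\frac12$ of \eqref{eq:main}.

\begin{example}\label{ex:sharp}
Let $m\ge3$ be odd, let the entries of $a\in\{-1,1\}^m$ have mean $\gamma=1/m$, and let $A$ have the two columns $a$ and $-a$. Run AdaBoost with the constant step-size $\alpha=\ln\frac{1+\gamma}{1-\gamma}$. Each iteration exchanges the total weights $\frac{1+\gamma}{2}$ and $\frac{1-\gamma}{2}$ of the sets $\{i:a_i=1\}$ and $\{i:a_i=-1\}$. The two columns are therefore chosen alternately, always with edge $\gamma$. For even $k$ we have $p(\lambda^k)=0$ and $G_k=\gamma$. If \eqref{eq:main} held with a constant $C$ in place of $\frac12$, then letting $k\to\infty$ would give $C\ge\gamma/\alpha$. This ratio tends to $\frac12$ as $m\to\infty$.
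\end{example}

\end{document}
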